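# Sharp stationarity bounds for Bregman iterative regularization with nonconvex model functions

Claude

*Autonomous unpublished manuscript*

We determine how close to critical a limit of the ModelBI algorithm of Yang, Zhang, Wang and Cheng has to be. We take the Euclidean kernel, a coercive locally Lipschitz loss $f$, a real-valued convex regularizer $R$ with weight $\mu$, exact subproblem solutions, and dual iterates in $\partial R$. Every cluster point $\bar x$ then satisfies
$$\operatorname{dist}(0,\partial f(\bar x))\le\min\{\mu\operatorname{diam}\partial R(\bar x),\sqrt{2LK}\},$$
where $\partial f$ is the Clarke subdifferential, $L$ is the model approximation constant, and $K\in[0,\infty]$ measures the negative curvature of the models. The bound is optimal for every $R,\bar x,\mu,L$ and $K$: each smaller positive value occurs for a strongly convex loss and an open set of initial points. Thus the published claim of convergence to a critical point is false. The model approximation property alone guarantees criticality exactly when $R$ is differentiable. The failure also occurs for the amplitude-based phase retrieval model proposed with the algorithm, on a particular design with arbitrarily small noise, though not for generic designs or nonnegative data.

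**KEYWORDS:** Bregman iterations, model approximation property, spurious limit points, sharp bounds, phase retrieval

## 1. Introduction

We study the minimization of a loss $f:\mathbb R^d\to\mathbb R$ under the guidance of a convex regularizer $R$. Minimizing $f+\mu R$ produces structured solutions, but they are generally not critical for $f$. Bregman iterative regularization [1] is meant to remove this bias by replacing $R$ with its Bregman distance from the current iterate. For smooth nonconvex losses, its linearized form converges to a critical point of $f$ under Kurdyka-Łojasiewicz (KL) assumptions [2, 3].

A separate line of work treats nonsmooth losses by minimizing model functions [4–6]. There, accuracy of the model *values* is enough to make limit points critical. Yang et al. [7] combined the two ideas in the ModelBI algorithm. Their Corollary 4.7 states that its iterates converge to a critical point of $f$, without any convexity assumption on the models. Its proof treats a limit of model subgradients as a subgradient of $f$, which accuracy of values does not justify. What stationarity do the assumptions actually provide?

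We answer this question for the Euclidean kernel, in the setting of Section 3.

- Every cluster point satisfies the bound in the abstract (Theorem 4.4), and the bound cannot be lowered for any regularizer at any point (Theorem 5.1). For $d\ge2$, we also identify exactly which noncritical points of a given loss can be limits (Theorem 5.3).
- For $R=\|\cdot\|_1$, one model error, independent of the loss, prevents every sign change when the slopes of the loss are at most $2\mu$ (Theorem 5.4). From a Gaussian initial point, ModelBI then minimizes a suitable strongly convex quadratic with probability $2^{-d}$.
- Huber smoothing of width $\eta$ restores criticality, at a worst-case cost of order $1/\eta$ iterations for smooth losses and fixed accuracy (Proposition 5.6).
- The amplitude-based phase retrieval model of [7], left unchanged, can have noncritical attractors (Theorem 6.2).

The closest earlier examples that we know rely on unbounded derivatives. Benning et al. [2, Remark 6 of the arXiv version] obtain a noncritical limit when $R$ is an indicator function and the dual iterates diverge. Chen et al. [8] study spurious stationarity caused by kernels with non-Lipschitz gradients. The assumptions of [7] exclude both mechanisms, and the dual iterates in our $\ell_1$ examples are constant.

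The difference between approximating values and approximating subgradients is familiar from smoothing methods [9], and redundant nonsmooth representations are known to create artificial critical points [10]. Our examples keep the iterates away from a kink by a multiple of the squared step. This resembles the way the moving balls method [11] maintains feasibility.

Sections 2 and 3 fix the setting. Sections 4 and 5 prove the upper and lower bounds, Section 6 treats phase retrieval, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $t_\pm=\max\{\pm t,0\}$. Soft thresholding is $S_\theta(t)=(|t|-\theta)_+\operatorname{sgn}t$.

### 2.1. Subgradients and Bregman distance

For a locally Lipschitz function, $\partial$ denotes the Clarke subdifferential, and $x$ is *critical* if $0\in\partial f(x)$. A noncritical point is therefore not critical in the Fréchet or limiting sense either.

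We use the following facts from [12, Chapter 2]. The map $\partial f$ is upper semicontinuous with compact convex values. Local extrema are critical, and $\partial(f+g)\subset\partial f+\partial g$. The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be avoided.

For convex $R$ and $p\in\partial R(y)$, the Bregman distance is
$$D_R^p(x,y)=R(x)-R(y)-\langle p,x-y\rangle\ge0.$$

### 2.2. Model functions and their concavity

**Definition 2.1.** A *model* of $f$ with constant $L>0$ is a locally Lipschitz function $f(x;y)$ satisfying the model approximation property (MAP) of [6, 7],
$$|f(x;y)-f(x)|\le\tfrac L2\|x-y\|^2,\tag{1}$$
and, on each bounded set, for some $c>0$,
$$\partial_yf(x;y)\subset c\|x-y\|\,\mathbb B.\tag{2}$$

Every model that we construct is a locally Lipschitz function of $x$ and of quantities, such as $\|x-y\|^2$, whose $y$-gradients are $O(\|x-y\|)$. Condition (2) is then automatic.

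**Definition 2.2.** A model has *concavity at most* $K\in[0,\infty)$ if, for every $K'>K$ and bounded set $U$, there is $\theta>0$ with the following property. Whenever $y\in U$ and $0<r=\|x-y\|<\theta$, the function
$$f(\cdot\,;y)+\frac{K'}{2r^2}\|\cdot\|^2$$
is convex on $x+\theta r\mathbb B$. By convention, every model has concavity at most $\infty$.

Convex and uniformly weakly convex models have concavity $0$. The scale $r^{-2}$ is the curvature produced by smoothing a concave kink within the tolerance (1).

## 3. Problem setting and ModelBI algorithm

**Assumption 3.1.**

(i) The loss $f$ is locally Lipschitz and coercive, and $f(x;y)$ is a model with constant $L$.

(ii) The regularizer $R:\mathbb R^d\to\mathbb R_+$ is convex.

(iii) The parameters satisfy $0<\underline\delta\le\delta^k\le\bar\delta<1/L$, $\mu^k\ge\mu>0$, and $\sum_k(\mu^k-\mu)<\infty$.

Starting from $x^0$ and $p^0\in\partial R(x^0)$, ModelBI with kernel $\frac12\|\cdot\|^2$ computes
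$$
\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\Big\{T_k(x):=f(x;x^k)+\mu^kD_R^{p^k}(x,x^k)+\frac{\|x-x^k\|^2}{2\delta^k}\Big\},\\
p^{k+1}&=p^k-\frac1{\mu^k}\Big(\xi^{k+1}+\frac{x^{k+1}-x^k}{\delta^k}\Big),\qquad \xi^{k+1}\in\partial_xf(x^{k+1};x^k).
\end{aligned}
$$

Two remarks connect this setting with [7].

- We call a run *consistent* if $p^k\in\partial R(x^k)$ for all $k$. The proofs in [7] use this property. The optimality condition always supplies a consistent $\xi^{k+1}$, even among limiting subgradients. If the model is $C^1$ near $x^{k+1}$, there is only one choice, and it is consistent.
- Assumption 3.1 implies Assumptions 3.1–3.5 of [7], where we read "nonconvex nonsmooth" as allowing convex or smooth losses. If the model and $R$ are semialgebraic, so is the surrogate function of [7], which is therefore KL by [7, Lemma 2.5]. All hypotheses of [7, Corollary 4.7] then hold.

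Assumption 3.1 is in force in Sections 4 and 5.

## 4. Stationarity of cluster points

We begin with the descent estimate of [7, Lemma 4.1] and a consequence for cluster points.

**Lemma 4.1 (Limit inequality).** *Along a consistent run,*
$$f(x^{k+1})+\mu D_R^{p^k}(x^{k+1},x^k)+\tfrac12(1/\bar\delta-L)\|x^{k+1}-x^k\|^2\le f(x^k).\tag{3}$$
*The sequence $(x^k,p^k)$ is bounded and $x^{k+1}-x^k\to0$. Each cluster point $(\bar x,\bar p)$ satisfies $\bar p\in\partial R(\bar x)$ and, with $\rho=L+1/\underline\delta$,*
$$f(\bar x)\le f(x)+\mu D_R^{\bar p}(x,\bar x)+\tfrac\rho2\|x-\bar x\|^2\quad\text{for all }x.\tag{4}$$

*Proof.* Inequality (3) follows from $T_k(x^{k+1})\le T_k(x^k)=f(x^k)$ and (1). Coercivity bounds $x^k$, hence also $p^k$, and summing (3) shows that the steps vanish. For every $x$,
$$f(x^{k+1})\le T_k(x^{k+1})\le T_k(x)\le f(x)+\mu^kD_R^{p^k}(x,x^k)+\tfrac\rho2\|x-x^k\|^2.$$
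Passing to the limit along a subsequence, and using that $\partial R$ has closed graph, finishes the proof. ∎

The next lemma adapts the telescoping argument of [3, 7]. It does not require $\xi^k$ to converge.

**Lemma 4.2 (Averaging).** *Let $\bar x$ be a cluster point of a consistent run. If a closed convex set $Z$ contains $\partial_xf(x;y)$ for all $x,y$ near $\bar x$, then $0\in Z$.*

*Proof.* Let $x^{k_j}\to\bar x$ and fix $N$. Since the steps vanish, $\xi^{k_j+1},\dots,\xi^{k_j+N}\in Z$ for large $j$. By the dual update, their average is
$$\frac\mu N(p^{k_j}-p^{k_j+N})+o(1).$$
Hence $\operatorname{dist}(0,Z)\le2\mu\sup_k\|p^k\|/N$. Let $N\to\infty$. ∎

We now bound the error in the model subgradients. The estimate is a one-sided form of Landau's inequality [13], proved by a perturbation argument in the spirit of [4].

**Lemma 4.3 (Subgradient error).** *Suppose that the model has concavity at most $K<\infty$. Let $\lambda>\sqrt{2LK}$ and $\bar x\in\mathbb R^d$. Then $\partial_xf(x;y)\subset\partial f(\bar x)+\lambda\mathbb B$ for all $x,y$ near $\bar x$.*

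*Proof.* Choose $K'>K$ and $\lambda'$ with $\sqrt{2LK'}<\lambda'<\lambda$. First suppose that $r=\|x-y\|>0$ and that $f(\cdot\,;y)$ has gradient $\xi$ at $x$. Put $\ell=\lambda'r^2/K'$, which is less than $\theta r$ for small $r$. Consider
$$g(z)=f(z)-\langle\xi,z-x\rangle+\lambda'\|z-x\|.$$
For $\|z-x\|=\ell$, Definition 2.2 and two applications of (1) give
$$g(z)-g(x)\ge\lambda'\ell-\frac{K'\ell^2}{2r^2}-\frac L2\big(r^2+(r+\ell)^2\big)=r^2\Big(\frac{\lambda'^2}{2K'}-L-O(r)\Big)>0.$$
So $g$ has a local minimizer $z$ with $\|z-x\|<\ell$. By upper semicontinuity,
$$\xi\in\partial f(z)+\lambda'\mathbb B\subset\partial f(\bar x)+\lambda\mathbb B$$
for $x,y$ close enough to $\bar x$. The last set is closed and convex, so it also contains all Clarke subgradients of the model nearby, including those at $x=y$. ∎

**Theorem 4.4 (Upper bound).** *If the model has concavity at most $K\in[0,\infty]$, every cluster point $\bar x$ of a consistent run satisfies*
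$$0\in\partial f(\bar x)+\mu\big(\partial R(\bar x)-\partial R(\bar x)\big)\tag{5}$$
*and*
$$\operatorname{dist}(0,\partial f(\bar x))\le\min\{\mu\operatorname{diam}\partial R(\bar x),\sqrt{2LK}\}.\tag{6}$$

*Proof.* The optimality condition for (4) gives (5), and hence the first bound in (6). For the second, apply Lemmas 4.2 and 4.3 with $Z=\partial f(\bar x)+\lambda\mathbb B$ and let $\lambda\downarrow\sqrt{2LK}$. ∎

## 5. Matching lower bounds

### 5.1. General regularizers

We place a barrier of height comparable to $\|x-y\|^2$ in front of a kink of $R$. The iterates approach the kink without reaching it, so the dual variable never crosses the subdifferential there.

**Theorem 5.1 (Optimality of the bound).** *Fix $R$, $L$ and the parameters as in Assumption 3.1, a point $\bar x$, and $K\in(0,\infty]$. Let*
$$0<\alpha<\min\{\mu\operatorname{diam}\partial R(\bar x),\sqrt{2LK}\}.$$
*There are a strongly convex loss with $\operatorname{dist}(0,\partial f(\bar x))=\alpha$, a semialgebraic model with constant $L$ and concavity at most $K$, and a nonempty open set $V$, such that every consistent run with $x^0\in V$ converges to $\bar x$.*

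*Proof.* We may assume $\bar x=0$ and $K<\infty$. Put $\gamma=\operatorname{diam}\partial R(0)$, and choose $q_\pm\in\partial R(0)$ with $q_+-q_-=\gamma n$ and $\|n\|=1$. Then $q_+$ is the unique maximizer of $\langle\cdot,n\rangle$ on $\partial R(0)$.

Write $x=tn+w$ with $w\perp n$. Fix $\beta\in(\alpha,\sqrt{2LK})$ and $\Lambda>\gamma\sup_k\mu^k$, and define
$$f(x)=\alpha t+\Lambda\|w\|+\tfrac12\|x\|^2,\qquad f(x;y)=f(x)+\tau\phi(t/\tau),\qquad\tau=\|x-y\|^2,$$
where the added term is zero at $\tau=0$, and
$$\phi(s)=\max\Big\{-\frac L2,\ \frac L2-\frac K2\Big(s+\frac\beta K\Big)_+^2\Big\}.$$
Clearly $\operatorname{dist}(0,\partial f(0))=\alpha$.

*Step 1: properties of the model.* The function $\phi$ is nonincreasing, satisfies $|\phi|\le L/2$, and has derivative zero outside a bounded interval. Since $\beta^2<2LK$, it is $C^1$ near $(-\infty,0]$, with $\phi'(0)=-\beta$. With $s=t/\tau$, the partial derivatives of $\tau\phi(t/\tau)$ in $t$ and $\tau$ are $\phi'(s)$ and $\phi(s)-s\phi'(s)$. Both are bounded, so we have a model with constant $L$.

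Along a unit-speed line, away from $y$, the added term is piecewise smooth. Its derivative can only jump upward, because it is the maximum of two $C^1$ functions. On each piece its second derivative is
$$\frac{\phi''(s)(\dot t-s\dot\tau)^2}{\tau}+2\big(\phi(s)-s\phi'(s)\big)\ge-\frac{K+O(\sqrt\tau)}\tau\qquad(\tau\to0).$$
As $f$ is convex, the model has concavity at most $K$.

*Step 2: localization.* For $\varepsilon>0$, let $V$ consist of the points $y$ with
$$\|y\|<\varepsilon,\quad f(y)<\alpha\varepsilon,\quad\langle y,n\rangle>0,\quad\langle p-q_+,n\rangle>-\varepsilon\ \text{ for all }p\in\partial R(y).$$
This set is open. By monotonicity of $\partial R$, it contains every $tn$ with $t>0$ and $f(tn)<\alpha\varepsilon$.

Let $x^k\in V$. In Steps 2 and 3, $o(1)$ refers to $\varepsilon\to0$, uniformly in $k$ and in the iterates. The uniqueness of $q_+$ gives $p^k=q_++o(1)$. By (3), the points $x^{k+1}$ are bounded, and any limit $x$ of them as $\varepsilon\to0$ satisfies
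$$0\ge f(x)+\mu D_R^{q_+}(x,0)\ge\alpha t+\mu\gamma t_-+\tfrac12\|x\|^2.$$
Since $\alpha<\mu\gamma$, this forces $x=0$. Thus $x^{k+1}=o(1)$.

*Step 3: invariance of $V$.* Write $x^{k+1}=tn+w$. Replacing $w$ by zero changes $T_k$ by at most $(-\Lambda+\mu^k\gamma+o(1))\|w\|$, so $w=0$.

If $t\le0$, then $\tau>0$, and the derivative of the added term in the direction $n$ is $\phi'(t/\tau)+o(1)$. The one-sided derivative of $D_R^{p^k}(\cdot,x^k)$ in this direction is at most $-\gamma+o(1)$ for $t<0$, and is $o(1)$ for $t=0$. Therefore
$$T_k'(tn;n)\le\begin{cases}\alpha-\mu\gamma+o(1),&t<0,\\ \alpha-\beta+o(1),&t=0.\end{cases}$$
For small $\varepsilon$, both bounds are negative, which contradicts minimality. Hence $t>0$, and (3) gives $x^{k+1}\in V$.

*Step 4: convergence.* Fix such an $\varepsilon$. For $k\ge1$ we have $x^k=t^kn$, and $t^k$ decreases to some $t^\infty\ge0$ by (3). Suppose that $t^\infty>0$. For $x,y$ near $t^\infty n$, the model equals $f(x)-\frac L2\|x-y\|^2$, so all its subgradients satisfy $\langle\xi,n\rangle\ge\alpha$. This contradicts Lemma 4.2. ∎

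Theorems 4.4 and 5.1 give the following dichotomy.

**Corollary 5.2.** *Fix $R$ and the parameters. Cluster points of consistent runs are critical for all losses and models in Assumption 3.1 if and only if $R$ is differentiable. In particular, Corollary 4.7 of [7] fails for every nondifferentiable semialgebraic $R$ satisfying Assumption 3.1.*

If the loss is prescribed and we ask only for the existence of a run, Lemma 4.1 has an exact converse.

**Theorem 5.3 (Possible noncritical limits).** *Let $d\ge2$, fix $f,R,L$ and $\{\mu^k\}$, and let $\bar x$ be noncritical. Then $\bar x$ is the limit of a consistent run, for some model and some stepsizes, if and only if (4) holds for some $\bar p\in\partial R(\bar x)$ and $\rho>0$. For convex $f$, this is equivalent to (5).*

*Proof.* Necessity is Lemma 4.1. For sufficiency, take $1/\bar\delta\ge L+\rho$ and
$$f(x;y)=f(\bar x)+S_{L\|x-y\|^2/2}\big(f(x)-f(\bar x)\big).$$
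The point $\bar x$ is not a local extremum, and punctured balls are connected. So there are points $z\ne\bar x$, arbitrarily close to $\bar x$, with $f(z)=f(\bar x)$. The function $f(\cdot\,;\bar x)$ is constant near each of them, and hence $0\in\partial_xf(\bar x;\bar x)$.

If $(x^k,p^k)=(\bar x,\bar p)$, then $\bar x$ minimizes $T_k$ by (1) and (4). Choosing $\xi^{k+1}=0$ gives a constant run. For convex $f$, (5) is the optimality condition for (4). ∎

### 5.2. The $\ell_1$ norm

Let $R=\|\cdot\|_1$. For scalars $t,t'$, put $z=\frac L2(t-t')|t-t'|$ and
$$E_1(t,t')=\frac{2\mu tz}{\sqrt{4\mu^2t^2+z^2}},\qquad E_2(t,t')=\min\big\{|z|,\ (|z|+2\mu t\operatorname{sgn}z)_+\big\},$$
with $E_1(0,0)=0$. Both are semialgebraic, Lipschitz in $(t,z)$, bounded by $|z|$ in absolute value, and unchanged when $(t,t')$ is negated. For $E\in\{E_1,E_2\}$, any loss therefore has the model
$$f(x;y)=f(x)+\sum_{i=1}^dE(x_i,y_i).\tag{7}$$

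Each choice has a favorable property.

- The function $E_1(\cdot,t')$ is $C^1$. This is clear for $t'\ne0$, and $E_1(t,0)=\frac L2t^2/\sqrt{1+(Lt/4\mu)^2}$. For a $C^1$ loss, no subgradient has to be selected.
- For $t'\ge0$,
$$E_2(t,t')+2\mu t_-=\big(\tfrac L2(t'-t)_+^2-2\mu t\big)_++\tfrac L2(t-t')_+^2$$
is convex in $t$. By symmetry, $E_2(\cdot,t')+\mu|\cdot|$ is always convex. For a convex loss, every subproblem is strongly convex.

For $\sigma\in\{-1,1\}^d$, define $\Psi_\sigma(x)=f(x)+2\mu\sum_i(\sigma_ix_i)_-$.

**Theorem 5.4 (Frozen signs).** *Use either model (7). Let $x^0$ have no zero entry, and put $\sigma=\operatorname{sgn}x^0$. Suppose that*
$$\sigma_i\zeta_i\le2\mu\quad\text{whenever}\quad\Psi_\sigma(x)\le f(x^0),\ \ \sigma_ix_i\le0,\ \ \zeta\in\partial f(x).\tag{8}$$
*Then every consistent run satisfies $\operatorname{sgn}x^k=p^k=\sigma$ for all $k$. If $f$ is strictly convex, the run converges to the minimizer of $f$ on the closed orthant containing $x^0$.*

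*Proof.* By symmetry, take $\sigma=(1,\dots,1)$. For $t<0<t'$ we have
$$E_1=\big((2\mu t)^{-2}+z^{-2}\big)^{-1/2},\qquad E_2=|z|,$$
and both decrease in $t$. At $t=0<t'$, both have right derivative at most $-2\mu$.

Suppose that $x^k>0$, so that $D_R^{p^k}(x,x^k)=2\sum_i(x_i)_-$. By (3), the point $x=x^{k+1}$ satisfies $\Psi_\sigma(x)\le f(x^0)$. If $x_i\le0$, the upper right derivative of $T_k$ in coordinate $i$ is at most
$$2\mu-2\mu+(x_i-x_i^k)/\delta^k<0.$$
The first term comes from (8). The second comes from the Bregman distance if $x_i<0$, and from $E$ if $x_i=0$. This contradicts minimality, so $x^{k+1}>0$.

For convex $f$, (4) shows that each cluster point minimizes $\Psi_\sigma$. It lies in the closed orthant, where $\Psi_\sigma=f$, and strict convexity makes it unique. ∎

**Corollary 5.5 (Attractors).** *Let $f$ be $C^1$, coercive and strictly convex. For any model, every cluster point of a consistent run satisfies*
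$$\partial_if(\bar x)=0\ \text{ whenever }\bar x_i\ne0,\qquad\|\nabla f(\bar x)\|_\infty\le2\mu.$$
*Under either model (7), every point satisfying these conditions with strict inequality attracts a nonempty open set of initial points.*

*Proof.* The conditions restate (5). For the converse, take $\sigma_i=\operatorname{sgn}\bar x_i$ on the support of $\bar x$, and choose $\sigma_i$ with $\sigma_i\partial_if(\bar x)\ge0$ elsewhere. Then $\bar x$ is the unique minimizer of $\Psi_\sigma$. For $x^0$ in the open orthant and close to $\bar x$, the sublevel set in (8) lies where $\|\nabla f\|_\infty<2\mu$. Apply Theorem 5.4. ∎

**Remark 1.** Let $f(x)=\frac12\|x-c\|^2$ with $0<|c_i|\le2\mu$. Then (8) always holds, and the limit is the projection of $c$ onto the orthant of $x^0$. A standard Gaussian $x^0$ therefore leads to the minimizer with probability exactly $2^{-d}$.

For $c=-2\mu(1,\dots,1)$ and $x^0>0$, the limit is $0$ and
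$$\|\nabla f(0)\|=2\mu\sqrt d=\mu\operatorname{diam}\partial R(0).$$
This attains (6), and is twice the gradient norm at the minimizer of $f+\mu R$.

**Remark 2.** The customary initialization $x^0=p^0=0$ does not prevent the failure. Use (7) with $\mu^k\equiv\mu=1$, $\delta^0\le0.1$, and
$$f(x)=\tfrac12v^2-1.5v+\tfrac12x_2^2+0.15x_2,\qquad v=x_1+1.1x_2.$$
Since $T_0(x)\ge-\frac12\|x\|_1+\|x\|^2/(2\delta^0)$, we have $\|x^1\|\le\sqrt2/10$. Both partial derivatives of $f$ are below $-1$ on this ball, so minimality forces $x^1>0$.

For $\sigma=(1,1)$, the inequality $\Psi_\sigma\le0$ implies $v\le3$. Then $\partial_1f\le1.5$, and $\partial_2f\le1.8$ when $x_2\le0$. Theorem 5.4 applies from $x^1$ and gives the limit $(1.5,0)$, where the gradient is $(0,0.15)$.

### 5.3. Smoothed regularizers

Corollary 5.2 suggests smoothing $R$. Let $H_\eta(t)=t^2/(2\eta)$ for $|t|\le\eta$, and $H_\eta(t)=|t|-\eta/2$ otherwise.

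**Proposition 5.6.** *Let $\delta^k\equiv\delta$ and $\mu^k\equiv\mu$. Suppose that $\nabla f$ is $L$-Lipschitz, $\nabla R$ is $1/\eta$-Lipschitz, and $f(x^0)-\min f\le\Delta$. Then at most $2\Delta(\mu/\eta+3/\delta)/\epsilon^2$ iterates of a consistent run satisfy $\|\nabla f(x^k)\|\ge\epsilon$.*

*Conversely, let $0<\epsilon\le\min\{\mu,\sqrt{L\Delta}\}$, let $\eta$ be sufficiently small, and take $R(u,t)=H_\eta(u)+H_\eta(t)$. There is such an instance, with convex $f$, for which $\|\nabla f(x^k)\|\ge\epsilon$ whenever $k\le L\delta\mu\Delta/(8\eta\epsilon^2)$.*

*Proof.* For the first claim, minimize the right side of
$$f(x^{k+1})\le T_k(x)\le f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12(\mu/\eta+3/\delta)\|x-x^k\|^2$$
and sum over $k$.

For the second, define $\nu>0$ by $\nu^2=2\eta\epsilon^2/(\mu L\delta^2)$, and take
$$f(u,t)=\nu H_{\nu/L}(u)+\epsilon t+\tfrac L2t^2,\qquad x^0=(\Delta/(2\nu),0).$$
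The model centered at $(u',t')$ replaces $\epsilon t$ by $S_{Lv^2/2}(\epsilon t)$, where $v=u-u'$.

Suppose that $x^k=(u',0)$ and $u'-\delta\nu\ge\max\{\eta,\nu/L\}$. Convexity and the inequality $\epsilon t+\mu H_\eta(t)\ge-\eta\epsilon^2/(2\mu)$ give
$$T_k(u,t)-T_k(u'-\delta\nu,0)\ge\frac{(v+\delta\nu)^2+t^2}{2\delta}+\min\Big\{0,\frac{Lv^2}2-\frac{\eta\epsilon^2}{2\mu}\Big\}.$$
The right side is positive unless $(v,t)=(-\delta\nu,0)$, because
$$\frac{(v+\delta\nu)^2}{2\delta}+\frac{Lv^2}2\ge\frac{L\delta^2\nu^2}{2(1+L\delta)}>\frac{\eta\epsilon^2}{2\mu}.$$
For small $\eta$, it follows that $x^k=x^0-(k\delta\nu,0)$ for all $k\le\Delta/(4\delta\nu^2)$. This is the stated range, and $\partial_tf=\epsilon$ at these points. ∎

For $\delta=1/(2L)$ and small $\eta$, the two bounds agree up to an absolute constant.

## 6. Application to phase retrieval problems

We return to the two models of [7, Section 5]. Here $R=\|\cdot\|_1$, and the measurement vectors $a_1,\dots,a_m$ span $\mathbb R^d$.

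### 6.1. Model A

The loss is $\frac1m\sum_i|\langle a_i,x\rangle^2-b_i^2|$, and its model linearizes the expressions inside the absolute values. This model is convex. Theorem 4.4 with $K=0$ therefore shows that all cluster points of consistent runs are critical.

### 6.2. Model B

With $t_i=\langle a_i,x\rangle$ and $\tau_i=\frac12\langle a_i,x-y\rangle^2$, the loss and model are
$$f(x)=\frac1m\sum_i(|t_i|-b_i)^2,\qquad f(x;y)=\frac1m\sum_i\Big(\sqrt{t_i^2+\tau_i^2}-b_i\Big)^2.\tag{9}$$
The experiments in [7] add Gaussian noise to the amplitudes, so $b_i$ may be negative. We therefore use their constant with $|b_i|$ in place of $b_i$,
$$L=\frac2m\sum_i\big(|b_i|+\tfrac14\|a_i\|^2\big)\|a_i\|^2,$$
and retain Assumption 3.1(iii).

Expanding (9) shows that $f(x;y)\ge f(x)-\frac L2\|x-y\|^2$ everywhere. The other half of (1) holds for $\|x-y\|\le1$. The proofs of Lemmas 4.1 and 4.2 still apply, with (4) restricted to $\|x-\bar x\|<1$.

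**Proposition 6.1.** *Suppose that all $b_i\ge0$, or that any $d$ of the vectors $a_i$ are linearly independent. Then every cluster point of a consistent run for (9) is critical.*

*Proof.* Let $\bar x$ be a cluster point and $I=\{i:\langle a_i,\bar x\rangle=0\}$. Near $\bar x$, we have $f=f_0-\frac2m\sum_{i\in I}b_i|t_i|$ with $f_0$ smooth. Put
$$Z=\nabla f_0(\bar x)+\frac2m\sum_{i\in I}[-1,1]\,b_ia_i.$$
The chain rule gives $\partial_xf(x;y)\subset Z+o(1)\mathbb B$ as $x,y\to\bar x$. Hence $0\in Z$ by Lemma 4.2.

If all $b_i\ge0$, then $f_0-f$ is convex and $Z=\partial f(\bar x)$. Under the second hypothesis, if $\bar x\ne0$, the vectors indexed by $I$ are independent. All their sign patterns then occur near $\bar x$, and again $Z=\partial f(\bar x)$. Finally, the origin is critical because $f$ is even. ∎

If both hypotheses are dropped, the conclusion can fail under arbitrarily small noise.

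**Theorem 6.2.** *Take the signal $(1,0)$, the measurement vectors*
$$a_1=(1,1),\quad a_2=(1,-1),\quad a_3=(0,1),\quad a_4=(0,2),$$
*and the data $b=(1,1,0,0)+\omega$. There is a nonempty open cone $\mathcal C\subset\mathbb R^4$ with the following property. For each $\mu>0$ and all sufficiently small $\omega\in\mathcal C$, there is a nonempty open set of initial points from which every run for (9) converges to a noncritical point.*

*Proof.* Write $x=(u,t)$, and put
$$\bar u=\frac{b_1+b_2}2,\qquad\alpha=\frac{b_2-b_1}2,\qquad c=-\frac{b_3}2-b_4,$$
$$G(t,\tau)=-\frac{b_3}2\sqrt{t^2+\tau^2}-b_4\sqrt{t^2+4\tau^2}.$$
Define $\mathcal C$ by the homogeneous inequalities
$$|c|<\alpha,\qquad\alpha+G(1,1)<G(0,1).$$
It contains $\omega=(-1,1,12,-6)$, because $1+6(\sqrt5-\sqrt2)<6$. Take $\omega\in\mathcal C$ small enough that $\alpha<\mu$.

*Step 1: the limit.* On the set $u>|t|$, up to a constant,
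$$f(u,t)=\tfrac12(u-\bar u)^2+\tfrac74t^2+\alpha t+c|t|.$$
At $\bar x=(\bar u,0)$ we have $\partial f(\bar x)=\{0\}\times[\alpha-|c|,\alpha+|c|]$, so $\bar x$ is noncritical.

On the same set, $\Psi=f+2\mu(u_-+t_-)$ is strongly convex with minimizer $\bar x$. For $\omega=0$, the only global minimizer of $\Psi$ is $(1,0)$. By continuity and uniform coercivity, $\bar x$ is the only global minimizer for small $\omega\in\mathcal C$. Fix such an $\omega$.

*Step 2: the barrier.* Let $W(s)=\alpha s+2\mu s_-+G(s,1)$. Since $\alpha+c>0$ and $W(1)<W(0)$, the minimum of $W$ on $[0,\infty)$ is attained at some $s_*>0$. For $s<0$, we have $W(s)=W(|s|)+2(\mu-\alpha)|s|$. By continuity, there is therefore $\kappa>0$ such that
$$W(s)-W(s_*)\ge\kappa(s_*-s)\quad\text{for all }s\le0.\tag{10}$$

*Step 3: invariance.* Take $x^0>0$ near $\bar x$, and suppose inductively that $x^k=(u',t')>0$ and $p^k=(1,1)$. By (3), both $x^k$ and $x^{k+1}=(u,t)$ lie in $\{\Psi\le f(x^0)\}$. This set shrinks to $\bar x$ as $x^0\to\bar x$, and $o(1)$ below refers to this limit, uniformly in $k$.

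Near $\bar x$, expanding (9) gives, up to a constant,
$$f(x;x^k)=\tfrac12(u-\bar u)^2+\tfrac74t^2+\alpha t+G\big(t,\tfrac12(t-t')^2\big)+g(x;x^k),$$
where $g$ is smooth and $\nabla_xg=O(\|x-x^k\|^3)$.

Suppose that $t\le0$. Put $\tau=\frac12(t-t')^2>0$ and $\tilde t=s_*\tau$. Replacing $t$ by $\tilde t$ changes the quadratic terms of $T_k$, the term $g$, and the second argument of $G$ by $o(1)(\tilde t-t)$. Since $G$ is Lipschitz and positively homogeneous, and $\mu^k\ge\mu$, inequality (10) gives
$$
\begin{aligned}
T_k(u,\tilde t)-T_k(u,t)&\le\tau\big(W(s_*)-W(t/\tau)\big)+o(1)(\tilde t-t)\\
&\le(-\kappa+o(1))(\tilde t-t)<0.
\end{aligned}
$$
This contradicts minimality, so $x^{k+1}>0$. The model is smooth there, and hence $p^{k+1}=(1,1)$.

By (4), every cluster point is critical for $\Psi$. It lies in the region where $\Psi$ is strongly convex, so it equals $\bar x$. ∎

**Remark 3.** Since $\mathcal C$ is an open cone, the probability of this failure under isotropic Gaussian noise stays bounded away from zero as the variance tends to zero. Gaussian measurement vectors, as used in the experiments of [7], almost surely satisfy the second hypothesis of Proposition 6.1.

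## 7. Conclusion

For the Euclidean kernel and consistent runs, (6) is the exact worst-case stationarity guarantee of ModelBI. Criticality is guaranteed when the regularizer is differentiable or the models have concavity zero. Otherwise it can fail from open sets of initial points, even for strongly convex losses.

Our examples do not contradict the finite length theorem of [7] or its bound on successive steps. We have not analyzed the single-step ADMM implementation used there.
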